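\documentclass[12pt,preprint,amsmath,amssymb,prl]{revtex4}

\def\d{{\rm d}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\noindent{\it Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{Exact speed limit of spike packets in noise-free single-spike synfire chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A synfire chain with structured connectivity can carry both a uniform and a
localized spike packet, and with Mexican-Hat connectivity the localized one has
been observed to be slower. We ask how fast a packet can be in a chain whose
uniform packet is stable. For rings of noise-free leaky integrate-and-fire
neurons that fire at most once, we find the answer exactly. At a given total
synaptic weight, the delay per layer of every packet exceeds an explicit value
$\Delta_*$, whatever the rotation-invariant connectivity. This value is strictly
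smaller than the delay of the uniform packet. Conversely, on large rings with
specially constructed connectivity, which is not required to be symmetric or of
Mexican-Hat type, a locally stable localized packet coexists with the stable
uniform packet and has a delay arbitrarily close to $\Delta_*$. A localized
packet can thus outrun the uniform one, but only by a limited factor, which
tends to $e/\sqrt{2\pi}=1.084\ldots$ at strong coupling.
\end{abstract}

\maketitle

Precisely repeated spike patterns are often explained by volleys of spikes that
travel through a feedforward network, the synfire chain
\cite{Abeles,Diesmann}. In this picture the intervals within a pattern are set
by the speed of the volley. The speed depends on the background input
\cite{Wennekers}, and an approximate calculation for random weights indicates
that a dispersed volley can cross one layer either faster or slower than a
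synchronous one \cite{Babadi}. For neurons on a line that fire once, the speed
and stability of waves have been computed for given couplings
\cite{Ermentrout,Bressloff,Badel,Tonnelier}, recently also for periodically
modulated ones \cite{Nissel}.

Hamaguchi, Okada and Aihara found that the speed also depends on the pattern
that is carried \cite{HOA,HOA07}. They arranged each layer on a ring, used the
connectivity $W_0+W_1\cos\theta$, and solved the Fokker-Planck equation
numerically. In their Multi-stable phase a uniform and a localized packet are
both stable, and the localized one was the slower. How far can the choice of
pattern change the speed in the other direction? No limit is evident. At a fixed
total weight, excitation and inhibition can both be very strong, and a pattern
could arrange to receive the excitation first. We know of no earlier bound that
holds for all connectivities with a stable uniform packet, and of no example in
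which a stable localized packet is the faster of the two.

In this letter, we solve this problem for noise-free neurons that fire at most
once. We show that stability of the uniform packet alone limits the speed of
every other pattern. We then construct rings in which locally stable localized
packets come arbitrarily close to the limit. The construction uses general
rotation-invariant weights of both signs, and we do not claim that the cosine
connectivity reaches the limit.

\medskip
Model.-- Each layer is a ring $\mathbb{Z}_N$ of leaky integrate-and-fire neurons
with membrane time constant $\tau$. As in Ref.~\cite{HOA}, a spike produces a
current proportional to $te^{-\alpha t}$, and $\alpha>1/\tau$. We depart from
that work by omitting the noise and by allowing each neuron one spike, as in
Refs.~\cite{Ermentrout,Bressloff}. Measured from its baseline, the potential of
neuron $x$ on layer $l+1$ before its spike is
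\begin{align}
u^{l+1}_x(t)&=\sum_y W(x-y)\,\epsilon(t-T^l_y), \label{eq:u}\\
\epsilon(t)&=\int_0^t \d s\; s\,e^{-\alpha s}e^{-(t-s)/\tau}\quad (t>0),
\end{align}
with $\epsilon(t)=0$ for $t\le0$. The spike time $T^{l+1}_x$ is the first time at
which $u^{l+1}_x$ reaches the threshold $h>0$, and is $+\infty$ for a silent
neuron. The kernel $W$ is any real function. Its Fourier coefficients are
$\hat W_k=\sum_xW(x)e^{-2\pi ikx/N}$, and $W_0=\hat W_0$ is the total weight.

The postsynaptic potential $\epsilon$ is continuously differentiable, starts as
$t^2/2$, and has the Laplace transform
\begin{equation}
\tilde\epsilon(s)=\frac{1}{(s+\alpha)^2(s+1/\tau)} .
\end{equation}
It is a convolution of exponentials, hence log-concave. Since it is analytic for
$t>0$ and is not an exponential, $\epsilon'/\epsilon$ is strictly decreasing
there. In particular $\epsilon'$ has a single positive zero $t_p$, at which
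$\epsilon$ takes its maximum $\epsilon_p$. Throughout, we assume
$W_0\epsilon_p>h$.

A {\it packet} with delay $\Delta$ is a nonempty set $A$ of active neurons with
times $T_x$, such that $T^l_x=T_x+l\Delta$ on $A$, with all other neurons silent,
solves the dynamics. Its speed is $1/\Delta$. We call
$t_{xy}=\Delta+T_x-T_y$ the {\it lag} from $y$ to $x$. The packet is
{\it regular} if each active neuron reaches the threshold with a slope $S_x>0$.
Small changes of the spike times then leave the active set unchanged, and the map
from one layer to the next is continuously differentiable, with Jacobian
\begin{equation}
J_{xy}=W(x-y)\,\epsilon'(t_{xy})/S_x,\qquad x,y\in A. \label{eq:J}
\end{equation}
The rows of $J$ sum to one. A regular packet is {\it stable} if the eigenvalue
$1$ is algebraically simple and all other eigenvalues lie in the open unit disc.
Small timing errors then converge exponentially to a common shift.

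The {\it uniform packet} has $A=\mathbb{Z}_N$ and equal spike times. Its delay
$\Delta_u\in(0,t_p)$ is given by $W_0\epsilon(\Delta_u)=h$, and
$J_{xy}=W(x-y)/W_0$. It is therefore stable exactly when
\begin{equation}
|\hat W_k|<W_0\quad\text{for all }k\neq0. \label{eq:stab}
\end{equation}
For the Mexican-Hat kernel $[W_0+W_1\cos(2\pi x/N)]/N$ with $N\ge3$, this reads
$|W_1|<2W_0$. The Multi-stable example $(W_0,W_1)=(1,1.5)$ of Ref.~\cite{HOA}
lies in this range.

We use the same definitions on a lattice $\mathbb{Z}^r$, for finitely supported
kernels $g$ and finite active sets. There $\|g\|$ denotes the maximum modulus of
the Fourier transform of $g$.

\medskip
Theory.-- We follow a volley through an order parameter that emphasizes its
early spikes. For $\lambda>0$, let
\begin{equation}
Z_l=\sum_x e^{-2\lambda T^l_x},\qquad
K(\lambda)=\int_{-\infty}^{\infty}\frac{\d\omega}{2\pi}\,
|\tilde\epsilon(\lambda+i\omega)| .
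\end{equation}
Exponential weights are standard in the study of fronts \cite{Saarloos}, and the
Fourier estimate in the next proof is the classical bound for Schur multipliers
\cite{Bennett}.

\begin{lemma}\label{lem:Z}
If $|\hat W_k|\le W_0$ for all $k$, then every solution satisfies
$\sqrt{Z_{l+1}}\le (W_0K(\lambda)/h)\sqrt{Z_l}$.
\end{lemma}

\begin{pf}
Put $f^l_\omega(x)=e^{-(\lambda+i\omega)T^l_x}$, with value zero on silent
neurons, so that $\|f^l_\omega\|_2^2=Z_l$. Multiply the threshold condition
$h=u^{l+1}_x(T^{l+1}_x)$ by $e^{-2\lambda T^{l+1}_x}$, sum over the active
neurons, and write $\epsilon$ as an inverse Laplace transform. This gives
\begin{equation}
hZ_{l+1}=\int\frac{\d\omega}{2\pi}\,\tilde\epsilon(\lambda+i\omega)
\sum_x\overline{f^{l+1}_\omega(x)}\,(W*f^l_\omega)(x). \label{eq:id}
\end{equation}
By Parseval's identity, $\|W*f\|_2\le W_0\|f\|_2$. The right side is thus at most
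$W_0K(\lambda)\sqrt{Z_{l+1}Z_l}$.
\end{pf}

The best delay bound that this can give is
\begin{equation}
\Delta_*=\max_{\lambda>0}\ \frac1\lambda\ln\frac{h}{W_0K(\lambda)} .
\label{eq:star}
\end{equation}
Laplace inversion shows that $K(\lambda)>\epsilon(t)e^{-\lambda t}$ for every
$t>0$, strictly because the phase of
$\tilde\epsilon(\lambda+i\omega)e^{i\omega t}$ is not constant. Taking $t=t_p$,
we see that the function in Eq.~(\ref{eq:star}) tends to $-\infty$ as
$\lambda\to0$. Taking $t=\Delta_u$, we see that it is everywhere less than
$\Delta_u$. Moreover,
\begin{equation}
\frac1{\pi(\lambda+\alpha)^2}\le K(\lambda)\le\frac1{\pi\lambda^2},
\label{eq:K}
\end{equation}
so the function is positive for large $\lambda$ and tends to zero. Hence the
maximum is attained at some $\lambda_*$, and $0<\Delta_*<\Delta_u$.

We now fix $\Delta\in(\Delta_*,t_p)$ and build a packet with this delay. Lemma
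\ref{lem:w} finds the input that a neuron should receive in a part of the volley
where the number of spikes grows like $e^{2\lambda t}$. Lemma \ref{lem:g}
realizes all these inputs with one translation-invariant kernel, and Lemma
\ref{lem:s} makes the packet stable.

Consider a finite family of real weights $w_s$, indexed by rational time offsets
$s$. We call it {\it admissible at} $\lambda\in\mathbb{R}$ if
\begin{itemize}
\item[(a)] $u(t)=\sum_sw_s\epsilon(t-s)$ first reaches $h$ at $t=\Delta$, and
$u'(\Delta)>0$;
\item[(b)] $\sup_\omega\big|\sum_sw_se^{-(\lambda+i\omega)s}\big|<W_0$.
\end{itemize}

\begin{lemma}\label{lem:w}
There are $\delta\in(0,\Delta)$, an integer $m$, and continuous weights
$w_k(\lambda)$ at the offsets $k\delta$, $|k|\le m$, that are admissible at every
$\lambda\in\mathbb{R}$. Near $\lambda=+\infty$ they are constant and vanish for
$k\le0$. Near $\lambda=-\infty$ they are constant and vanish for $k\ge0$.
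\end{lemma}

\begin{pf}
The single weight $h/\epsilon(\Delta-s)$ at offset $s$ satisfies (a) whenever
$0<\Delta-s<t_p$. With a rational $s\in(0,\Delta)$ it satisfies (b) for all large
$\lambda$. With a rational $s<0$ such that $\Delta_u<\Delta-s<t_p$, it is smaller
than $W_0$ and satisfies (b) for all $\lambda\le0$.

Now let $\lambda>0$ be arbitrary, and put
\[
\sigma(\omega)=e^{-i\omega\Delta}\,
|\tilde\epsilon(\lambda+i\omega)|/\tilde\epsilon(\lambda+i\omega).
\]
Extend its restriction to $[-\pi n,\pi n)$ periodically and take a Fej\'er mean
of sufficiently high order. This gives trigonometric polynomials
$\sigma_n(\omega)=\sum_sc_{n,s}e^{-i\omega s}$, $s\in n^{-1}\mathbb{Z}$, with
$|\sigma_n|\le1$ and $\sigma_n\to\sigma$ pointwise. The coefficients are real
because $\sigma(-\omega)=\overline{\sigma(\omega)}$. The weights
$c_{n,s}e^{\lambda s}$ produce the potential
\[
u_n(t)=e^{\lambda t}\int\frac{\d\omega}{2\pi}\,
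\tilde\epsilon(\lambda+i\omega)\sigma_n(\omega)e^{i\omega t}.
\]
Since $(1+|\omega|)|\tilde\epsilon|$ is integrable, $u_n$ converges uniformly on
$(-\infty,\Delta]$, together with its derivative, to
\[
u_\infty(t)=e^{\lambda t}\int\frac{\d\omega}{2\pi}\,
|\tilde\epsilon(\lambda+i\omega)|\cos\omega(t-\Delta).
\]
We have $u_\infty(t)\le e^{\lambda(t-\Delta)}u_\infty(\Delta)$ and
$u_\infty'(\Delta)=\lambda u_\infty(\Delta)>0$. Also
$u_\infty(\Delta)=e^{\lambda\Delta}K(\lambda)>h/W_0$, because $\Delta>\Delta_*$.
For large $n$, the weights multiplied by $h/u_n(\Delta)<W_0$ are therefore
admissible at $\lambda$.

Conditions (a) and (b) are preserved by convex combinations, and (b) is open in
$\lambda$. Finitely many of the above families cover all $\lambda$, with the two
single weights covering the ends. We combine them by a partition of unity. Their
finitely many rational offsets lie on a common grid $\delta\mathbb{Z}$, and
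$\delta<\Delta$ because one offset lies in $(0,\Delta)$.
\end{pf}

Let $G=(\mathbb{Z}^2)^d$, $a=(1,0)$, $b=(0,1)$, and $A=\{0,a,b\}^d\subset G$. We
call the $d$ factors blocks. Let $A_j$ consist of the points of $A$ with $j$
nonzero blocks, so that $j$ is also the sum of all coordinates. We give $A_j$ the
spike time $j\delta$. With $p=j/d$, the ratio $|A_{j+1}|/|A_j|$ is close to
$2(1-p)/p$. This volley passes through all growth rates, and we define
$\lambda(p)$ by
\begin{equation}
e^{2\lambda(p)\delta}=2(1-p)/p. \label{eq:p}
\end{equation}

\begin{lemma}\label{lem:g}
For large $d$ there is a kernel $g$ on $G$, with $\|g\|<W_0$ and $g(0)=0$, for
which this volley is a regular packet with delay $\Delta$. Moreover,
\begin{equation}
\max_x|g(x)|<\frac{h}{4\epsilon_p},\qquad
\max_{x\notin A}\sum_{y\in A}|g(x-y)|<\frac{h}{4\epsilon_p}. \label{eq:leak}
\end{equation}
\end{lemma}

\begin{pf}
Write $a_i,b_i$ for $a,b$ in block $i$, and define the convolution operators
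\begin{align*}
(Uf)(x)&=\frac1{2d}\sum_i\,[f(x+a_i)+f(x+b_i)],\\
(Qf)(x)&=\frac1{d}\sum_i\,[f(x+a_i-b_i)+f(x-a_i+b_i)].
\end{align*}
Their Fourier multipliers $(\zeta,q)$ lie in
$\Omega=\{|\zeta|\le1,\ -2\le q\le2\}$. If $R$ is a real polynomial, the kernel
of $R(U,U^*,Q)$ has norm at most $\max_\Omega|R(\zeta,\bar\zeta,q)|$.

{\it A counting rule.} Under this kernel, the total weight that a point of $A_j$
receives from $A_{j+k}$ is $w^{(d)}_k(j/d)$, where $w_k^{(d)}$ is a polynomial of
degree at most $\deg R$ that depends linearly on $R$. Coefficient by coefficient,
\begin{equation}
\lim_{d\to\infty}\sum_kw_k^{(d)}(p)\,z^k=R\Big((1-p)z,\ \frac{p}{2z},\ p\Big).
\label{eq:rule}
\end{equation}
This resembles the classical limit of a large quantum spin \cite{Lieb}. To prove
it, take a monomial of degree $n$. It contributes to a single $k$, its degree in
$U$ minus its degree in $U^*$. Expand it as $d^{-n}$ times a sum over $n$-tuples
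of blocks. By the symmetry between $a$ and $b$, the contribution of a tuple at
$x\in A_j$ depends only on which entries coincide and which refer to nonzero
blocks of $x$. A type with $r$ distinct nonzero blocks and $r'$ distinct zero
blocks occurs $(j)_r(d-j)_{r'}$ times, where $(j)_r$ is a falling factorial. This
gives the polynomial, and only types with $r+r'=n$ survive in the limit. For
these the weight factorizes. On a zero block, the steps of $U,U^*,Q$ that remain
in $\{0,a,b\}$ have total weights $1,0,0$. On a nonzero block they have
$0,\frac12,1$. Equation (\ref{eq:rule}) follows.

{\it Choice of the polynomial.} By Eq.~(\ref{eq:p}), the weights of Lemma
\ref{lem:w} become continuous functions of $p\in[0,1]$. Write them as
$w_k=(1-p)^kc_k(p)$ for $k\ge0$ and $w_k=(p/2)^{|k|}c_k(p)$ for $k<0$. Their form
near the two ends makes each $c_k$ continuous on $[0,1]$, with $c_0(0)=c_0(1)=0$.
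Put
\[
P=\sum_{k\ge0}c_k(q)\zeta^k+\sum_{k<0}c_k(q)\bar\zeta^{|k|},\qquad
\Phi=\zeta\bar\zeta-\tfrac12q(1-q).
\]
On the ellipsoid $\Phi=0$ with $0<q<1$, we have $\zeta=(1-q)z$ and
$\bar\zeta=q/(2z)$ for some $z$ with $|z|=e^{-\lambda(q)\delta}$. There
$P=\sum_kw_k(q)z^k$, and $|P|<W_0$ by (b). At the two poles $P=0$.

Replace the $c_k$ with $k\ne0$ by close polynomial approximations with the same
values at $0$ and $1$. Redefine $c_0$ by the identity
$\sum_kw_k(p)\epsilon(\Delta-k\delta)=h$. Now $P$ is a polynomial, $c_0(0)=0$,
and still $|P|<W_0$ on the ellipsoid. Condition (a) still holds for all $p$,
because it is open among the weights on our finite grid with $u(\Delta)=h$, and
$[0,1]$ is compact.

On $\Omega$ we have $|\Phi|\le4$. As $M\to\infty$, the function
$\chi=(1-\Phi^2/16)^M$ stays in $[0,1]$ and tends to zero uniformly outside any
neighborhood of the ellipsoid. Fix $M$ so that $\max_\Omega|\chi P|<W_0$. The
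substitution in Eq.~(\ref{eq:rule}) sends $\Phi$ to zero. Thus $\chi P$ has the
limiting weights $w_k(p)$, and for every $d$ its weights vanish for $|k|>m$.

{\it Exact correction.} Let $n=\deg(\chi P)$ and
$R=\chi P+\gamma\zeta+\sum_{r=0}^n\gamma_rq^r$. We require
\[
\sum_kw_k^{(d)}(p)\,\epsilon(\Delta-k\delta)\equiv h,\qquad w_0^{(d)}(0)=0 .
\]
These are $n+2$ linear equations for $\gamma,\gamma_0,\dots,\gamma_n$. As
$d\to\infty$ their inhomogeneous terms tend to zero, and their linear part tends
to the map with values
\[
\Big(\gamma(1-p)\epsilon(\Delta-\delta)+\epsilon(\Delta)\sum_r\gamma_rp^r,\ \
\gamma_0\Big).
\]
This map is invertible because $\epsilon(\Delta-\delta)>0$. So for large $d$
there is a solution, and it tends to zero. Let $g$ be the kernel of
$R(U,U^*,Q)$. For large $d$ it has $\|g\|<W_0$, and by (a) each neuron of $A_j$
first reaches $h$ at $j\delta+\Delta$ with positive slope. Since $A_0=\{0\}$, we
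have $g(0)=w_0^{(d)}(0)=0$.

Finally, the terms of the expansion that involve a given block have total
absolute weight $O(1/d)$. A displacement $x\ne0$ has a nonzero block, and a site
$x\notin A$ has a block outside $\{0,a,b\}$. Both quantities in
Eq.~(\ref{eq:leak}) are therefore $O(1/d)$, and the sites outside $A$ are silent.
\end{pf}

This packet need not be stable. We stabilize it with a few additional neurons
that barely reach the threshold. Their spike times are very sensitive to weak
inputs, so they can provide strong feedback at an arbitrarily small cost in
$\|g\|$.

\begin{lemma}\label{lem:s}
On some lattice there is a kernel of norm less than $W_0$ that has a stable
packet with delay $\Delta$.
\end{lemma}

\begin{pf}
Fix $d$ and $g$ from Lemma \ref{lem:g}. We will add {\it helpers}
$H_1,\dots,H_L$ with increasing spike times, consecutive ones less than
$\Delta/2$ apart. The first four fire before time $0$ and the last after
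$d\delta$. We choose the times so that no lag between two helpers, or between a
helper and $A$, equals $t_p$.

{\it Bringing the helpers to threshold.} We work on
$\Gamma=G\oplus\mathbb{Z}^E$. The finite set $E$ of new basis vectors is divided
into clusters, which form a rooted tree. The root $C_0$ labels copies of the
packet: the neurons $(x,\nu)$ with $x\in A$ and $\nu\in C_0$ fire at $T_x$. We
call them the {\it body}, and set $T_{C_0}=d\delta$. For any other cluster $C$,
the neurons $(0,\nu)$ with $\nu\in C$ fire at a common time $T_C$. No other
neurons are active. The leaves are singletons, namely the helpers. We call the
remaining clusters {\it relays}.

An edge $C\to C'$ has the lag $t=\Delta+T_{C'}-T_C$. We require $t=t_p$ on edges
into helpers and $0<t<t_p$ on all others. The root has one child, and on that
edge we also require $\epsilon(t)\ge\frac34\epsilon_p$. Since $0<\Delta<t_p$, a
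path of relays can move either forward or backward in time. So such a tree exists
for the chosen helper times. We fix it, leaving the sizes of the root and the
relays free.

For a cluster of size $n$, let $\phi_C$ be the kernel on $\mathbb{Z}^C$ whose
Fourier transform is given by a Riesz product \cite{Zygmund},
\[
\hat\phi_C(\theta)=n^{-1/2}\,{\rm Im}\prod_{\nu\in C}
\big(1+2in^{-1/2}\cos\theta_\nu\big).
\]
Then $\|\phi_C\|\le e^2n^{-1/2}$ and $\phi_C(\pm\nu)=1/n$ for $\nu\in C$, while
all other values have modulus at most $n^{-2}$. A vector $v\ne0$ has the form
$\nu\pm\nu'$ for at most two choices of $\nu$. Therefore
\begin{equation}
\sum_{\nu\in C}|\phi_C(v-\nu)|\le3/n\qquad(v\ne0). \label{eq:riesz}
\end{equation}
Regard $g$ as a kernel on $\Gamma$ supported on $G$. For each edge $C\to C'$ with
lag $t$, add to it the {\it link} $c\,\phi_C*1_{C'}$, where $c=h/\epsilon(t)$.
The link from the root is also convolved with $F(x)=2^{-d}1_{A_d}(-x)$.

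The displacement between two active neurons has $\mathbb{Z}^E$ component
$\nu'-\nu$. It can lie in the support of the link $C\to C'$ only if $\nu\in C$
and $\nu'\in C'$, and in the support of $g$ only if $\nu=\nu'$. Hence the input
to the body is unchanged. Since $g(0)=0$, each neuron of $C'$ has exactly the
potential $c\,\epsilon(\,\cdot-T_C)$. The relays reach $h$ on schedule with
positive slope, and the helpers touch $h$ on schedule with zero slope.

Consider next a site that should be silent. By Eq.~(\ref{eq:leak}), $g$
contributes less than $h/4$ to its potential. If $x\in G$ has $x_i\ne0$, at most
one of $x_i+a$ and $x_i+b$ lies in $\{0,a,b\}$. So
$\sum_{y\in A}F(x-y)\le\frac12$ for $x\ne0$. At a site $(x,\nu')$ with $x\ne0$
and $\nu'$ in the child of the root, the body thus contributes at most
$c\epsilon_p/2\le2h/3$ through the root link. In every other case, the sources
labeled by $C$ send a total absolute weight of at most $3c/|C|$ through the link
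$C\to C'$, by Eq.~(\ref{eq:riesz}). Two sources not labeled by $C$ can reach the
same site through this link only if their labels agree or both lie in $C'$. There
are at most $3^d+|C'|$ of them, each with absolute weight at most $c/|C|$.
Finally, the norm of the link is at most $ce^2|C'||C|^{-1/2}$.

Choose the sizes from the leaves to the root, each cluster much larger than its
children. The total kernel then has norm less than $W_0$. Since
$\frac14+\frac23<1$, all sites that should be silent stay below $h$ by a fixed
margin.

{\it Freedom of adjustment.} The displacement between a helper and another active
neuron belongs to no other ordered pair of active neurons. We may therefore
change the weights of such pairs independently. Sufficiently small changes
preserve the bound on the norm and the margin of the silent sites.

In this way a helper $H$ can be given any Jacobian row $(J_{Hy})$ that sums to
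one and is supported on body neurons and other helpers with
$\epsilon'(t_{Hy})\ne0$. Give $y$ the weight $\kappa J_{Hy}/\epsilon'(t_{Hy})$,
where $\kappa>0$ is small. Multiply the link into $H$ by the factor $1+O(\kappa)$
that restores the value $h$ at time $T_H+\Delta$. That link contributes nothing
to the slope or to Eq.~(\ref{eq:J}), because $\epsilon'(t_p)=0$. So the slope is
$\kappa$ and the row is as prescribed. The crossing is also the first one. On a
short interval before it, independent of $\kappa$, both the link input and the
added input increase. At earlier times the link input is below $h$ by a fixed
margin.

Let $B_{xy}=g(x-y)\epsilon'(t_{xy})$ for $x,y$ in the body. This matrix has zero
diagonal. Let $S^0_x>0$ be the present slopes. Given $S_x$ close to $S_x^0$ and
small numbers $\eta_x$, give $x$ small weights $\beta_1,\beta_2,\beta_4$ from
$H_1,H_2,H_4$ that solve
\[
\beta_4\epsilon'(t_{xH_4})=\eta_x,\qquad
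\sum_i\beta_i\epsilon(t_{xH_i})=0,\qquad
\sum_i\beta_i\epsilon'(t_{xH_i})=S_x-S_x^0 .
\]
This is possible because the three lags are positive, $t_{xH_4}\ne t_p$, and
$\epsilon'/\epsilon$ is strictly decreasing. The body still fires on schedule,
now with the slopes $S_x$. Write $S$ for their diagonal matrix.

{\it Choice of $S$ and $\eta$.} Let the body have $n$ neurons. The polynomial
$D(s)=\det(B-{\rm diag}\,s)$ on $\mathbb{C}^n$ has degree one in each variable,
so it has no repeated factor. The set $X$ on which $D$ and its gradient vanish
thus has dimension at most $n-2$. The scalar multiples of points of $X$ lie in an
algebraic set of dimension at most $n-1$, which contains no open subset of
$\mathbb{R}^n$. Choose $(S_x)$ outside it. If $B-zS$ had corank at least two for
some $z\ne0$, all its minors of order $n-1$ would vanish and $(zS_x)$ would lie
in $X$. Hence each of the finitely many nonzero roots $z$ of $\det(B-zS)$ has a
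left null vector $v$ that is unique up to a factor. Choose a small real $\eta$
with $v^{\rm T}\eta\ne0$ for all of them.

{\it Feedback.} Let the row of each of $H_1,H_2,H_3$ be the average of the other
two. For $4\le i<L$, let the row of $H_i$ have the single entry $1$ at $H_{i+1}$.
Let $J_0$ be the block of the Jacobian on the body and $H_4,\dots,H_L$, with the
last row set to zero. It acts on timing errors by
\[
\xi'=S^{-1}(B\xi+\eta\,\xi_{H_4}),\qquad
\xi'_{H_i}=\xi_{H_{i+1}}\ \ (4\le i<L),\qquad \xi'_{H_L}=0,
\]
where $\xi$ is the vector of errors of the body. Suppose that a left eigenvector
of $J_0$ with eigenvalue $z\ne0$ vanishes at $H_L$. Its component at $H_i$ is $z$
times that at $H_{i+1}$, so it vanishes at all helpers. Writing its body part as
$Sv$, we get $v^{\rm T}(B-zS)=0$ and $v^{\rm T}\eta=0$, which we have excluded.

We now use the pole assignment theorem \cite{Wonham,Hautus} in the following
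form. If $J_0$ is a real square matrix, $\mathbf{e}$ is a real vector, and no
left eigenvector with nonzero eigenvalue annihilates $\mathbf{e}$, then
$J_0+\mathbf{e}f^{\rm T}$ is nilpotent for some real vector $f$. Take for
$\mathbf{e}$ the coordinate vector of $H_L$. Since $J_0$ has trace zero, $f$
vanishes at $H_L$. The lags into $H_L$ from the body and from the other helpers
are positive and differ from $t_p$. We can therefore give $H_L$ the row $f$,
completed by the entry at $H_1$ that makes the row sum one.

The packet is now regular. Its Jacobian is block triangular in the order
$\{H_1,H_2,H_3\}$, the body with $H_4,\dots,H_L$, and the relays. The first block
has the eigenvalues $1,-\frac12,-\frac12$. The second is nilpotent by the choice
of $f$, and the third is nilpotent because the relays form a tree. The packet is
stable.
\end{pf}

\medskip
Results.-- The first result is the speed limit. It covers every volley, including
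those that drift or change shape from layer to layer.

\begin{theorem}\label{th:lower}
In the noise-free single-spike chain, let $N$ and $W$ be arbitrary with
$W_0\epsilon_p>h$, and suppose that the uniform packet is stable. If layer $0$
emits $n_0$ spikes, none before time $0$, then for every $l\ge0$ and every $t$,
at most $n_0e^{-2\lambda_*t}$ neurons of layer $l$ fire by time $l\Delta_*-t$.
Every packet has a delay $\Delta>\Delta_*$.
\end{theorem}

\begin{pf}
Lemma \ref{lem:Z} at $\lambda=\lambda_*$ gives
$Z_l\le n_0e^{-2\lambda_*l\Delta_*}$. Each spike emitted by time $l\Delta_*-t$
contributes at least $e^{-2\lambda_*(l\Delta_*-t)}$ to $Z_l$, which proves the
first claim. For a packet, $Z_{l+1}=e^{-2\lambda_*\Delta}Z_l$. If it is not the
uniform packet, then $f^l_\omega$ is not constant on the ring for small $\omega$.
By Eq.~(\ref{eq:stab}), $\|W*f^l_\omega\|_2<W_0\|f^l_\omega\|_2$ for these
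$\omega$. So Lemma \ref{lem:Z} holds strictly, and $\Delta>\Delta_*$. For the
uniform packet we already know that $\Delta_u>\Delta_*$.
\end{pf}

The second result shows that the limit cannot be improved, even for stable
localized packets in a Multi-stable chain.

\begin{theorem}\label{th:upper}
Let $W_0\epsilon_p>h$ and $\Delta_*<\Delta<t_p$. For all sufficiently large $N$
there is a real kernel $W$ on $\mathbb{Z}_N$ with total weight $W_0$ for which
the noise-free single-spike chain has both a stable uniform packet and a stable
packet with delay $\Delta$. The latter lies within an arc whose number of neurons
does not depend on $N$.
\end{theorem}

\begin{pf}
Let $g$ now denote the kernel on $\Gamma$ from Lemma \ref{lem:s}, and
$\mathcal{A}$ its active set. Choose a homomorphism $\psi:\Gamma\to\mathbb{Z}$
that is injective on the finite set
$Y=\mathcal{A}\cup(\mathcal{A}+{\rm supp}\,g)$. For large $N$ it remains
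injective on $Y$ modulo $N$. Push $g$ forward to $\mathbb{Z}_N$ and let
$\psi(\mathcal{A})$ fire at the same times. For $x\in Y$, the neuron $\psi(x)$
receives the same weights from the packet as $x$ did, and all other neurons
receive none. So the packet and its Jacobian are unchanged. The Fourier
coefficients on the ring are values of the Fourier transform of $g$, so their
moduli are at most $\|g\|<W_0$.

Now add a constant to the weights at all displacements outside
$\psi(\mathcal{A}-\mathcal{A})$, so that the total weight becomes $W_0$. The
constant is $O(1/N)$. It does not affect the active neurons, and it changes the
potentials of the silent neurons and the coefficients $\hat W_k$, $k\ne0$, by
$O(1/N)$. For large $N$ the packet remains stable and Eq.~(\ref{eq:stab}) holds.
\end{pf}

Every rotation of this packet is also a stable packet, so it carries a position,
as the localized packets of Ref.~\cite{HOA} do. For $\Delta<\Delta_u$ it is
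faster than the uniform packet of the same network. Inhibition is necessary for
this. If $W\ge0$, Eq.~(\ref{eq:u}) shows that no neuron fires less than
$\Delta_u$ after the first spike of the preceding layer.

\begin{theorem}\label{th:ratio}
Fix $\alpha$, $\tau$, $h$ and $W_0>h/\epsilon_p$. Over all noise-free
single-spike chains with these parameters and a stable uniform packet, the
supremum of the speed of a packet divided by the speed of the uniform packet is
$\Delta_u/\Delta_*>1$. The supremum over stable localized packets is the same.
As $W_0\to\infty$,
\[
\Delta_u/\Delta_*\ \longrightarrow\ e/\sqrt{2\pi}=1.0844\ldots
\]
\end{theorem}

\begin{pf}
Only the limit remains to be shown. Let $\rho=\sqrt{\pi h/W_0}$, and take $W_0$
so large that $\rho\alpha<1$. By Eq.~(\ref{eq:K}), the function in
Eq.~(\ref{eq:star}) lies between $(2/\lambda)\ln(\rho\lambda)$ and
$(2/\lambda)\ln[\rho(\lambda+\alpha)]$. The first has maximum $2\rho/e$. The
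second is positive only if $\lambda/(\lambda+\alpha)>1-\rho\alpha$. Using
$\ln y\le y/e$, we obtain
\[
\frac{2\rho}{e}\le\Delta_*\le\frac{2\rho}{e(1-\rho\alpha)} .
\]
Since $\epsilon(t)\sim t^2/2$ as $t\to0$, we have
$\Delta_u\sim\rho\sqrt{2/\pi}$, and the limit follows.
\end{pf}

At finite coupling, the substitution $\omega=\lambda_1\tan\varphi$ gives
\[
K(\lambda)=\frac{{\rm arccosh}(\lambda_2/\lambda_1)}
{\pi\lambda_2\sqrt{\lambda_2^2-\lambda_1^2}},\qquad
\lambda_1=\lambda+1/\tau,\quad\lambda_2=\lambda+\alpha .
\]
As an illustration, take the time constants of Ref.~\cite{HOA}, $\tau=10$~ms and
$\alpha=2$~ms$^{-1}$, and let $W_0\epsilon_p=2h$. Then
$\Delta_u\approx0.72$~ms and $\Delta_*\approx0.62$~ms. The largest possible gain
in speed is about $16\%$.

A weaker limit survives when noise-free neurons are reset and may fire again.
Suppose that each spike lowers the potential by $V>0$ and that layer $0$ emits
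finitely many spikes. The spikes $t_1<t_2<\cdots$ of a neuron with synaptic
potential $u$ satisfy $u(t_n)=h+V\sum_{m<n}e^{-(t_n-t_m)/\tau}$. Hence
\[
\sum_nu(t_n)e^{-2\lambda t_n}\ \ge\ h'\sum_{m,n}
e^{-\lambda(t_m+t_n)-\lambda_1|t_m-t_n|},\qquad h'=\min(h,V/2).
\]
Redefine $Z_l$ as this double sum added over layer $l$, and $f^l_\omega(x)$ as
$\sum_ne^{-(\lambda+i\omega)t_n}$. Then
$Z_l=\int\frac{\d\omega}{2\pi}\frac{2\lambda_1}{\lambda_1^2+\omega^2}
\|f^l_\omega\|_2^2$, and the right side of Eq.~(\ref{eq:id}) is at least
$h'Z_{l+1}$. By the Cauchy-Schwarz inequality, Lemma \ref{lem:Z} holds with $h'$
in place of $h$ and with
$K_r(\lambda)=\sup_\omega|\tilde\epsilon(\lambda+i\omega)|
(\lambda_1^2+\omega^2)/(2\lambda_1)$ in place of $K(\lambda)$. Under
Eq.~(\ref{eq:stab}), for each $\lambda>0$, the first spike of layer $l$ thus
comes no earlier than $(l/\lambda)\ln[h'/(W_0K_r(\lambda))]-O(1)$. We do not
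claim that this version is sharp.

The bound of Theorem \ref{th:lower} involves only the total weight, the threshold
and the postsynaptic potential. The networks that approach it are, by contrast,
highly artificial. They are very large, their active neurons are scattered within
the arc, and their stability is local and relies on finely tuned weights. The
best limit for reflection-symmetric kernels, and the limit in the presence of
noise, are not determined here. Within the noise-free single-spike model, the
pattern can make a volley faster as well as slower, but in a chain that
resynchronizes its uniform volley the gain in speed is less than the factor
$\Delta_u/\Delta_*$.

\end{document}
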